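# A TRIANGLE CRITERION FOR PSEUDOMONOTONE VARIATIONAL-LIKE INEQUALITIES WITH SMOOTH, REGULAR, SKEW KERNELS

Claude

*Autonomous unpublished manuscript*

We consider variational-like inequalities on an open convex subset of a locally convex Hausdorff space, with no affinity or convexity assumption on the kernel $\eta$. The kernel is skew, it is $C^2$ in its first variable on finite-dimensional sections, and its derivative has dense range. The operator is single-valued, $\eta$-pseudomonotone and continuous on these sections. We prove that the inequality is solvable on every finite-dimensional compact convex set if and only if it is solvable on every triangle. If $\eta$ is weakly continuous in its second variable, the same test gives a solution on every weakly compact convex set not contained in a closed hyperplane. A vector version follows by scalarization. For finite-dimensional analytic problems with regular, connected indifference surfaces, the test is passed only by KKM problems and by minimization problems.

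## 1. INTRODUCTION AND PRELIMINARIES

The existence theorem of Hartman and Stampacchia [10] has been extended in two directions that concern us. Giannessi [9] allowed vector values, and Parida, Sahoo and Kumar [15] replaced the difference $y-x$ by a kernel $\eta(y,x)$; see also Siddiqi *et al.* [18]. Ansari [1] combined the two. Lee, Lee and Kim [13] then solved the combined problem for $\eta$-pseudomonotone multifunctions on bounded closed convex subsets of semireflexive spaces.

In [13] the kernel is affine in its first variable, which makes the KKM theorem applicable. Affinity can be relaxed to diagonal convexity conditions, as in Zhou and Chen [23] and Ding and Tarafdar [7], but these serve the same purpose. They fail for nonconvex minimization problems, which are nevertheless solvable. The theory of maximal elements has the same division, between convexity (Sonnenschein [20]) and acyclicity (Bergstrom [2], Walker [22]).

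Some necessary and sufficient conditions are known. Those of John [11], Bianchi and Pini [3], Lassonde [12], and Ernst and Théra [8] concern problems which are already affine or quasiconvex in the test point. Those of Chang and Zhang [4] and Tian [21] need no convexity, but they involve finite sets of every cardinality.

Our aim is to decide what can replace affinity in a given pseudomonotone problem. For smooth, regular, skew kernels we show that three points suffice in every dimension: solvability on triangles implies solvability on all finite-dimensional compact convex sets and, under the conditions of Theorem 2.2, on weakly compact ones. The statement resembles the theorem of Shapley [17] that a matrix has a saddle point if all its $2\times2$ submatrices have one. The proof also describes the problems which pass the test. At each point, either the KKM condition holds or the problem is locally solved by minimizing a function. Corollaries 2.1 and 2.2 give global forms of this alternative.

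These results do not contain the theorems of [13], which allow affine kernels that are neither skew nor regular. Our vector theorem applies the test to half-space cones. Remark 2.2 shows that the direct analogue for moving cones is false.

Let $X$ and $Y$ be real locally convex Hausdorff spaces, $\Omega\subset X$ a nonempty open convex set, and $\eta:\Omega\times\Omega\to X$ a function. The spaces $L(X,Y)$ and $X^*$ carry the topology of bounded convergence. Let $T:\Omega\to2^{L(X,Y)}$, and let $C(x)\ne Y$, $x\in\Omega$, be convex cones with nonempty interiors. For a nonempty convex set $D\subset\Omega$, the problem of [1, 13] is the following.

(GVVLI) Find $x\in D$ such that for each $y\in D$ there is an $s\in T(x)$ with
$$\langle s,\eta(y,x)\rangle\notin-\operatorname{Int}C(x).$$

*Special Cases*

(1) If $T$ is single-valued, we call the problem (VVLI).

(2) If in addition $Y=\mathbb R$ and $C(x)=[0,\infty)$, we obtain

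(VLI) Find $x\in D$ such that $\langle T(x),\eta(y,x)\rangle\ge0$ for all $y\in D$.

(3) If $\eta(y,x)=y-x$, then (VLI) is the classical variational inequality.

(4) If $\eta(y,x)=G(y)-G(x)$ and $T$ is a constant $\xi$, then (VLI) asks for a minimizer of $\xi\circ G$.

*Definition 1.1* — A *triangle* is the convex hull of one, two or three points. A *body* in $\mathbb R^n$ is a compact convex set with nonempty interior. It is *strictly convex* if the open segment $]x,y[$ between any two of its points lies in its interior. A multifunction $F:\Omega\to2^\Omega$ is *KKM* if $\operatorname{co}N\subset\bigcup_{y\in N}F(y)$ for every finite $N\subset\Omega$.

We use three classical results.

*Theorem 1.1* ([10]) — If $K\subset\mathbb R^n$ is nonempty, compact and convex and $g:K\to(\mathbb R^n)^*$ is continuous, then some $x\in K$ satisfies $g(x)(y-x)\ge0$ for all $y\in K$.

*Theorem 1.2* (Sard [16]) — The critical values of a $C^1$ map between second countable manifolds of equal dimension form a null set.

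*Theorem 1.3* (Debreu [5]) — A complete, transitive, closed relation on a connected subset of $\mathbb R^n$ is represented by a continuous real function.

## 2. EXISTENCE THEOREMS

We begin with an open convex set $\Omega\subset\mathbb R^n$ and a function $f:\Omega\times\Omega\to\mathbb R$, which will later be $\langle T(x),\eta(y,x)\rangle$. We write $f'$ and $f''$ for its derivatives in the second variable.

*Assumption (H)*

(1) $f$, $f'$ and $f''$ exist and are continuous on $\Omega\times\Omega$;

(2) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;

(3) $f'(x,y)\ne0$ whenever $f(x,y)=0$.

Put $g(x)=f'(x,x)$, which is nonzero. For a compact convex set $K\subset\Omega$ put
$$S(K)=\{x\in K: f(x,y)\ge0\text{ for all }y\in K\}.$$
The following facts are immediate from (H).

(F1) If $w\in S(K)$ and $x\in K$, then $f(x,w)\le0$.

(F2) If $f(x,y)=0$, then $f(x,\cdot)$ takes negative values arbitrarily near $y$. Hence, if $f(x,\cdot)\ge0$ on a set, then $f(x,\cdot)>0$ on its interior.

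(F3) If $K_j\to K\subset\Omega$ in the Hausdorff metric and $w_j\in S(K_j)$, then every cluster point of $(w_j)$ lies in $S(K)$.

(F4) If $w\in S(K)$, then $g(w)(y-w)\ge0$ for all $y\in K$.

*Definition 2.1* — (1) A point $x$ is a *KKM point* if $f(x,y)\ge0$ for all $y\in\Omega$ with $g(x)(y-x)\ge0$.

(2) An ordered pair $(a,b)$ is a *bridge* if the function $\varphi_{a,b}(t)=f(a,a+t(b-a))$ satisfies
$$\varphi_{a,b}>0\ \text{ on } ]0,1[,\qquad \varphi_{a,b}(1)=0,\qquad \varphi_{a,b}'(0)>0>\varphi_{a,b}'(1).$$

(3) A *potential* on an open convex set $U\subset\Omega$ is a continuous function $u:U\to\mathbb R$ with two properties. Its nonempty level sets are $C^2$ hypersurfaces tangent to $\ker g$, and for every body $K\subset U$ all minimizers of $u$ on $K$ belong to $S(K)$.

A point $x$ is a KKM point if and only if $x\notin\operatorname{co}\{y:f(x,y)<0\}$. One direction is clear. If $x$ is not a KKM point, a small perturbation gives a $y$ with $f(x,y)<0<g(x)(y-x)$. Then also $f(x,x-t(y-x))<0$ for small $t>0$, which proves the other direction. Thus all points are KKM points exactly when
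$$F_1(y)=\{x\in\Omega:f(x,y)\ge0\},$$
the multifunction used in [13], is KKM.

Bridges are stable. If $(a,b)$ is a bridge, there are $\delta\in\,]0,\frac12[$ and open balls $U\ni a$, $V\ni b$ such that, for $x\in U$ and $y\in V$, we have $\varphi'_{x,y}>0$ on $[0,\delta]$ and
$$\varphi_{x,y}>0\ \text{ on } ]0,1-\delta],\qquad \varphi_{x,y}'<0\ \text{ on }[1-\delta,1].\tag{2.1}$$
For such $x$ and $y$, the inequality $f(x,y)\ge0$ implies $f(x,\cdot)>0$ on $]x,y[$, and $f(x,y)=0$ implies that $(x,y)$ is a bridge.

The next four lemmas assume (H).

*Lemma 2.1* — Suppose that $g(a)(y-a)\ge0$ and $f(a,y)<0$. Then every neighbourhood of $y$ contains a point $y'$ such that $(a,b)$ is a bridge for some $b\in\,]a,y'[$.

PROOF : The set $\{z\ne a:f(a,z)=0\}$ is a $C^2$ hypersurface. Its radial projection $z\mapsto(z-a)/|z-a|$ is critical exactly where $f'(a,z)(z-a)=0$. The points $y'$ near $y$ with $f(a,y')<0<g(a)(y'-a)$ form a nonempty open set. By Theorem 1.2, the direction of one of them is not a critical value. Take for $b$ the first zero of $f(a,\cdot)$ on $]a,y'[$. ∎

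*Lemma 2.2* — Suppose that $S(\Delta)\ne\emptyset$ for every triangle $\Delta\subset\Omega$, and let $(a,b)$ be a bridge. Then:

(a) $f'(a,b)$ is a positive multiple of $g(b)$;

(b) $(b,a)$ is a bridge;

(c) $\operatorname{sign}f(y,x)=-\operatorname{sign}f(x,y)$ for all $(x,y)$ near $(a,b)$.

PROOF : *Step 1.* Let $b'=b+t(b-a)$ with $t>0$ small. Then $f(a,b')<0$, so $a\notin S([a,b'])$. By (F1), $S([a,b'])\subset[b,b']$. Letting $t\to0$ and using (F3), we obtain
$$S([a,b])=\{a,b\},\qquad f(b,a)=0.\tag{2.2}$$

*Step 2.* Suppose that (a) fails. Both functionals are nonzero, so there is a $v$ with $g(b)v>0>f'(a,b)v$. For small $\varepsilon>0$,
$$f(a,b+\varepsilon v)<0<f(a,b-\varepsilon v).$$
Choose a solution $w$ on $\operatorname{co}\{a,b-\varepsilon v,b+\varepsilon v\}$, and write
$$w=a+t(b+sv-a),\qquad 0\le t\le1,\quad |s|\le\varepsilon.$$
Then $w\ne a$, and $f(a,w)\le0$ by (F1). Hence (2.1) gives $t>1-\delta$ and $s>-\varepsilon$. The first inequality, with (F3) and (2.2), shows that $w\to b$ as $\varepsilon\to0$. The second, with (F4), gives $g(w)v\le0$. This contradicts $g(b)v>0$ and proves (a). In particular,
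$$g(a)(b-a)>0>g(b)(b-a).\tag{2.3}$$

*Step 3.* After shrinking $U$ and $V$, we have
$$S([x,y])\subset\{x,y\}\qquad(x\in U,\ y\in V).\tag{2.4}$$
Indeed, a solution $w\in\,]x,y[$ satisfies $g(w)(y-x)=0$. By (F3), (2.2) and (2.3), this is impossible for $(x,y)$ close to $(a,b)$.

*Step 4.* We show that $f'(b,a)$ is a positive multiple of $g(a)$. Otherwise choose $v$ with $g(a)v>0>f'(b,a)v$. For small $\varepsilon>0$,
$$f(b,a+\varepsilon v)<0<f(b,a-\varepsilon v).$$
Choose a solution $w=b+td$ on $\operatorname{co}\{b,a-\varepsilon v,a+\varepsilon v\}$, where $d=a+sv-b$, $|s|\le\varepsilon$ and $0\le t\le1$.

Since $b$ is not a solution, $t>0$, and (F4) gives $g(w)d\le0$. By (2.3), $w$ cannot cluster at $b$ as $\varepsilon\to0$. Hence $w\to a$. For small $\varepsilon$ we therefore have $g(w)d<0$ and $g(w)v>0$, and (F4) forces $t=1$ and $s=-\varepsilon$. But then $f(b,w)>0$, contrary to (F1).

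*Step 5.* By (2.2), (2.3) and Step 4, we have $\varphi_{b,a}(1)=0$ and $\varphi'_{b,a}(0)>0>\varphi'_{b,a}(1)$. Thus the open set $O=\{x\in U:f(b,x)>0\}$ contains all points of $]a,b[$ close to $a$. For $x\in O$, (F1) and (2.4) give $S([x,b])=\{b\}$. So $f(b,\cdot)\ge0$ on the open set
$$\{b+t(x-b):x\in O,\ 0<t\le1\},$$
which contains $]a,b[$. Now (F2) proves (b).

*Step 6.* Let $x\in U$ and $y\in V$. If $f(x,y)>0$, then $f(y,x)<0$ by (H)(2). If $f(x,y)=0$, then $(x,y)$ is a bridge, and $f(y,x)=0$ by Step 1. If $f(x,y)<0$, then (2.4) gives $y\in S([x',y])$ for all $x'$ near $x$, and so $f(y,x)>0$ by (F2). This proves (c). ∎

The far end of a bridge can now be used to rank the points near the other end.

*Lemma 2.3* — Suppose that $S(\Delta)\ne\emptyset$ for every triangle $\Delta\subset\Omega$. If $a$ is not a KKM point, there is a potential on a neighbourhood of $a$.

PROOF : By Lemmas 2.1 and 2.2 there are bridges $(a,b)$ and $(b,a)$. Choose open balls $U\ni a$ and $V\ni b$ with disjoint closures. Take them so small that (2.1) holds for both bridges, and that on $U\times V$ both Lemma 2.2(c) and $f'(x,y)(a-b)>0$ hold.

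Put $b_t=b+t(a-b)$, and fix $\tau>0$ with $b_{\pm\tau}\in V$. Shrink $U$ so that $f(x,b_{-\tau})<0<f(x,b_\tau)$ for $x\in U$. The strictly increasing function $t\mapsto f(x,b_t)$ has a unique zero $u(x)\in\,]-\tau,\tau[$, which depends continuously on $x$. By Lemma 2.2(c),
$$\operatorname{sign}f(b_t,x)=\operatorname{sign}(u(x)-t)\qquad(x\in U,\ |t|\le\tau).\tag{2.5}$$
Thus $\{u=t\}$ is the zero set of $f(b_t,\cdot)$ in $U$. For each $x$ in this set, $(b_t,x)$ is a bridge. By (H)(3) and Lemma 2.2(a), the set is a $C^2$ hypersurface tangent to $\ker g$.

Let $x$ minimize $u$ on a body $K\subset U$, and put $c=b_{u(x)}$. By (2.5), $f(c,x)=0$ and $f(c,\cdot)\ge0$ on $K$. Suppose that $x\notin S(K)$. Then $f(x,y)<0$ for some $y\in\operatorname{Int}K$. By (F2), $f(c,\cdot)>0$ on $]x,y]$. By (2.1), it is positive on all of $\Delta=\operatorname{co}\{c,x,y\}$ except at $c$ and $x$. Hence $S(\Delta)=\{c\}$.

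Use (F2) to choose $x_j\to x$ in $U$ with $f(c,x_j)<0$, and take $w_j\in S(\operatorname{co}\{c,x_j,y\})$. Then $w_j\ne c$, and $w_j\to c$ by (F3). So $w_j=c+t_j(z_j-c)$ with $z_j\in U$ and $0<t_j\to0$. For large $j$, (2.1) gives $f(c,w_j)>0$, contrary to (F1). ∎

*Lemma 2.4* — Suppose that $S(\Delta)\ne\emptyset$ for every triangle $\Delta\subset\Omega$. Let $K\subset\Omega$ be a strictly convex body covered by the interiors of two closed balls $B_1$ and $B_2$. Suppose that $K_i=K\cap B_i$ is a body and $x_i\in S(K_i)$ for $i=1,2$. Then $x_1$ or $x_2$ belongs to $S(K)$.

PROOF : Suppose not, and choose $y_i\in\operatorname{Int}K$ with $f(x_i,y_i)<0$. Put $\Delta_i=\operatorname{co}\{x_1,x_2,y_i\}$. A point $w\in\Delta_i\setminus\{x_1,x_2\}$ lies in $\operatorname{Int}K$, and hence in $\operatorname{Int}K_k$ for some $k$. Then $f(x_k,w)>0$ by (F2), so $w\notin S(\Delta_i)$. It follows that $x_1\ne x_2$ and
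$$S(\Delta_1)=\{x_2\},\qquad S(\Delta_2)=\{x_1\}.$$
In particular $f(x_1,x_2)=f(x_2,x_1)=0$.

We claim that
$$g(x_1)(z-x_1)\ge0\qquad(z\in K).\tag{2.6}$$
If $x_1\in\operatorname{Int}B_1$, then $K_1$ and $K$ agree near $x_1$, and (F4) gives (2.6). Otherwise $x_1\in\operatorname{Int}B_2$, and both $x_1$ and $x_2$ minimize $f(x_2,\cdot)$ on the strictly convex body $K_2$. The nonzero functionals $f'(x_2,x_1)$ and $g(x_2)$ then have their unique minima on $K_2$ at $x_1$ and $x_2$, respectively. Together with (F2), this shows that $(x_2,x_1)$ is a bridge. By Lemma 2.2(a), $g(x_1)$ has its minimum on $K_2$ at $x_1$. Since $K_2$ and $K$ agree near $x_1$, (2.6) follows again.

By strict convexity, (2.6) is strict at $x_2$ and at $y_2$, and therefore on $[x_2,y_2]$.

Choose $z_j\to x_2$ with $f(x_1,z_j)<0$, and take $w_j\in S(\operatorname{co}\{x_1,z_j,y_2\})$. Then $w_j\ne x_1$, and $w_j\to x_1$ by (F3). Write $w_j=x_1+t_j(v_j-x_1)$ with $t_j>0$ and $v_j\in[z_j,y_2]$. By (F4), $g(w_j)(v_j-x_1)\le0$. A cluster point $v\in[x_2,y_2]$ of $(v_j)$ then satisfies $g(x_1)(v-x_1)\le0$, a contradiction. ∎

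We can now prove the finite-dimensional criterion.

*Theorem 2.1* — Let $f$ satisfy (H). The following are equivalent:

(i) $S(\Delta)\ne\emptyset$ for every triangle $\Delta\subset\Omega$;

(ii) $S(K)\ne\emptyset$ for every nonempty compact convex set $K\subset\Omega$.

If they hold, every point of $\Omega$ is a KKM point or has a neighbourhood with a potential.

PROOF : The last assertion is Lemma 2.3, and (ii) clearly implies (i). Assume (i). Call a body an *$R$-body* if it is a finite intersection of closed balls of radius $R$.

Every nonempty compact convex set is a Hausdorff limit of polytopes with nonempty interior. Each such polytope is a limit of $R$-bodies as $R\to\infty$: replace each facet half-space by the ball of radius $R$ which lies in it and touches its boundary at a fixed point. If (ii) fails, (F3) therefore gives an $R$-body $K\subset\Omega$ with $S(K)=\emptyset$. We may assume that $K$ lies in a rectangular box whose longest side $\ell$ satisfies $n\ell\le R$.

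Let $o$ be the centre of the box, and $e$ a unit vector along a longest side. Let $B^\pm$ be the closed balls of radius $R$ with centres $o\pm(R-\ell/4)e$. Their interiors cover the box, because
$$n\ell^2/4+(R-\ell/4)^2<R^2.$$
If one of the sets $K\cap B^\pm$ has empty interior, the other equals $K$. Otherwise Lemma 2.4 applies. In both cases, one of them is an $R$-body without solutions. It lies in a box in which the chosen side has been shortened to $3\ell/4$. Repeating this step, we obtain nested $R$-bodies $K_j$ which shrink to a point $a\in\Omega$ and satisfy $S(K_j)=\emptyset$.

By Theorem 1.1, there is an $x_j\in K_j$ with $g(x_j)(z-x_j)\ge0$ for all $z\in K_j$. Since $x_j\notin S(K_j)$, there is a point $y_j=x_j+r_jv_j\in K_j$ with $|v_j|=1$, $r_j>0$ and $f(x_j,y_j)<0$.

By the parallelogram law, $K_j$ contains the ball of radius $r_j^2/(8R)$ about $(x_j+y_j)/2$. This fact and Taylor's formula give, for some $\zeta_j\in[x_j,y_j]$,
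$$\frac{r_j\,|g(x_j)|}{4R}\ \le\ g(x_j)v_j\ <\ -\frac{r_j}{2}\,f''(x_j,\zeta_j)(v_j,v_j).$$
Since $r_j\to0$, a cluster point $v$ of $(v_j)$ satisfies
$$g(a)v=0,\qquad f''(a,a)(v,v)\le-\frac{|g(a)|}{2R}<0.$$
Hence $f(a,a+tv)<0$ for small $t>0$, and $a$ is not a KKM point. By Lemma 2.3 there is a potential near $a$. For large $j$, its minimizers on $K_j$ belong to $S(K_j)$. This is a contradiction. ∎

We return to an open convex subset $\Omega$ of a locally convex Hausdorff space $X$. A *section* is the intersection of $\Omega$ with a finite-dimensional affine subspace.

*Definition 2.2* (cf. [13]) — A map $T:\Omega\to X^*$ is *$\eta$-pseudomonotone* if $\langle T(x),\eta(y,x)\rangle\ge0$ implies $\langle T(y),\eta(y,x)\rangle\ge0$. For a convex cone $P\subset Y$, a map $T:\Omega\to L(X,Y)$ is *$P$-$\eta$-monotone* if $\langle T(y)-T(x),\eta(y,x)\rangle\in P$ for all $x,y\in\Omega$.

*Assumption (B)*

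(1) (Skewness) $\eta(y,x)=-\eta(x,y)$.

(2) (Smoothness) For every section $\Sigma$, the function $\eta$ and its first and second partial derivatives along $\Sigma$ in the first variable exist and are continuous on $\Sigma\times\Sigma$.

(3) (Regularity) For all $x,y\in\Omega$, the map $\eta_1(y,x):v\mapsto\frac{d}{dt}\eta(y+tv,x)|_{t=0}$ is a continuous linear operator on $X$ with dense range.

*Theorem 2.2* — Let $\eta$ satisfy (B), and let $T:\Omega\to X^*$ be $\eta$-pseudomonotone and continuous on sections. Then (VLI) is solvable on every nonempty finite-dimensional compact convex subset of $\Omega$ if and only if it is solvable on every triangle in $\Omega$.

In that case it is also solvable on every nonempty convex set $D\subset\Omega$ which satisfies one of the following conditions:

(a) $D$ is compact, and $T$ and the maps $\eta(y,\cdot)$, $y\in D$, are continuous on $D$;

(b) $D$ is weakly compact and lies in no closed hyperplane, and the maps $\eta(y,\cdot)$, $y\in D$, are weak-to-weak continuous on $D$.

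PROOF : Assume solvability on triangles, and put $f(x,y)=\langle T(x),\eta(y,x)\rangle$. As in [13], the pairing is continuous on $X^*\times M$ for every bounded set $M\subset X$. Hence $f$ satisfies (H)(1) on each section. Skewness and pseudomonotonicity give (H)(2). A zero of $T$ solves (VLI) on every set containing it, so we need only consider sets on which $T$ does not vanish.

Let $K$ be such a set, finite-dimensional, compact and convex. For $x,y\in K$, the functional $f'(x,y)=T(x)\circ\eta_1(y,x)$ is continuous and nonzero. By compactness there are vectors $v_1,\dots,v_m$ such that, at each point of $K\times K$, some $f'(x,y)v_i$ is nonzero.

Let $E\supset K$ be a finite-dimensional affine subspace whose direction space contains these vectors. Then $f$ satisfies (H) on a convex relatively open neighbourhood $\Omega_1$ of $K$ in $\Omega\cap E$. Theorem 2.1 gives a solution on $K$. This proves the first assertion.

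Consequently the sets $\{x\in D:f(x,y)\ge0\}$, $y\in D$, have the finite intersection property. In case (a) they are closed, and a common point is a solution.

In case (b) we use the dual inequality of Minty [14]. The larger sets
$$F_2(y)=\{x\in D:\langle T(y),\eta(y,x)\rangle\ge0\}$$
are weakly closed, so they have a common point $a$. Thus
$$f(z,a)\le0\qquad(z\in D).\tag{2.7}$$
The usual passage from (2.7) to a solution needs convexity of $f(z,\cdot)$. We use a bridge instead.

Suppose that $f(a,y)<0$ for some $y\in D$, and apply the construction above to $K=[a,y]$. No nonzero continuous functional is constant on $D$, so we may take $v_i\in D-D$. We may then take for $E$ the affine hull of a finite subset of $D$. Thus $D\cap E$ has nonempty interior $O$ relative to $E$. Moving $y$ slightly, we may assume that $y\in O\cap\Omega_1$.

Put $z_t=a+t(y-a)$ for $0<t\le1$. By (2.7) and the mean value theorem,
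$$0\ge f(z_t,a)=-t\,f'(z_t,\theta_t)(y-a)$$
for some $\theta_t\in[a,z_t]$. Letting $t\to0$ gives $g(a)(y-a)\ge0$.

Lemma 2.1, applied in $\Omega_1$, now gives a bridge $(a,b)$ with $b\in O$. For small $t>0$, the point $b'=b+t(b-a)$ lies in $D$ and satisfies $f(a,b')<0$. By Lemma 2.2(c), $f(b',a)>0$. This contradicts (2.7), so $a$ solves (VLI) on $D$. ∎

*Theorem 2.3* — Let $X$ be semireflexive. Let $\eta$ satisfy (B) and be weak-to-weak continuous in its second variable on bounded sets. Let $T:\Omega\to L(X,Y)$ be $P$-$\eta$-monotone and continuous on sections. The following are equivalent:

(i) (VVLI) is solvable on every triangle in $\Omega$ for each constant cone $C=\{\xi\ge0\}\supset P$, where $\xi\in Y^*\setminus\{0\}$.

(ii) Whenever some $\xi\in Y^*\setminus\{0\}$ is nonnegative on $P$ and on all the cones $C(x)$, (VVLI) is solvable on every nonempty bounded convex set $D\subset\Omega$ which is closed in $X$ and either is finite-dimensional or lies in no closed hyperplane.

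PROOF : Clearly (ii) implies (i). Assume (i), and let $\xi$ and $D$ be as in (ii). The map $\xi\circ T$ is $\eta$-pseudomonotone and continuous on sections, and its (VLI) is solvable on triangles. The set $D$ is weakly compact by semireflexivity. Theorem 2.2 gives an $x\in D$ with $\xi(\langle T(x),\eta(y,x)\rangle)\ge0$ for all $y\in D$. Since $\xi<0$ on $-\operatorname{Int}C(x)$, this $x$ solves (VVLI). ∎

In particular, if a multifunction has a selection satisfying these hypotheses and (i), then (GVVLI) is solvable in the situation of (ii), with $s$ independent of $y$. No continuity of $x\mapsto C(x)$ is needed.

We next give two global forms of the alternative in Theorem 2.1. In both, $\Omega\subset\mathbb R^n$. The integrability condition $g\wedge dg=0$ is familiar from Debreu's theory of smooth preferences [6].

*Corollary 2.1* — Let $f$ satisfy (H) and one of the following conditions:

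(a) $f(x,y)=f(y,x)=0$ only when $x=y$;

(b) $g$ is $C^1$, and $g\wedge dg\ne0$ on a dense subset of $\Omega$.

Then $S(K)\ne\emptyset$ for every nonempty compact convex $K\subset\Omega$ if and only if $F_1$ is KKM.

PROOF : If all points are KKM points, the point given by Theorem 1.1 lies in $S(K)$. Conversely, assume solvability, and suppose that $a$ is not a KKM point. Lemmas 2.1 and 2.2 give a $b\ne a$ with $f(a,b)=f(b,a)=0$, which excludes (a). By Lemma 2.3, every point near $a$ lies on a $C^2$ hypersurface tangent to $\ker g$. The forms $g$ and $dg$ pull back to zero on these hypersurfaces. Hence $g\wedge dg=0$ near $a$, which excludes (b). ∎

*Corollary 2.2* — Let $f$ be real-analytic and satisfy (H). Suppose that every indifference surface $H_x=\{y\in\Omega:f(x,y)=0\}$ is connected. Then $S(K)\ne\emptyset$ for every nonempty compact convex $K\subset\Omega$ if and only if at least one of the following holds:

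(a) $F_1$ is KKM;

(b) there is a continuous $u:\Omega\to\mathbb R$ such that $f(x,y)$ has the sign of $u(y)-u(x)$ for all $x,y\in\Omega$.

PROOF : Each condition is sufficient. Assume solvability, and suppose that (a) fails.

The set $Z=f^{-1}(0)$ is an analytic hypersurface in $\Omega\times\Omega$. It is connected, because each $\{x\}\times H_x$ meets the diagonal. By Lemma 2.1 and (2.1), the bridges form a nonempty open subset of $Z$. On this subset Lemma 2.2 gives
$$f(y,x)=0,\qquad f'(x,y)\wedge g(y)=0.$$
By analytic continuation, both identities hold on all of $Z$.

The first identity shows that $f(x,y)$ and $f(y,x)$ have the same zero set. Both have nonzero differentials there, so their quotient extends to a continuous function without zeros on $\Omega\times\Omega$. By (H)(2) the quotient is negative.

The second identity shows that each $H_x$ is tangent to $\ker g$. By uniqueness for ordinary differential equations, two such hypersurfaces agree near any common point. Since the $H_x$ are connected and closed in $\Omega$, any two are equal or disjoint.

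Write $x\preceq y$ when $f(x,y)\ge0$. This relation is complete and closed. We prove transitivity by a connectedness argument of the kind used by Sonnenschein [19]. Let $x\preceq y\preceq z$.

Suppose first that $f(x,y)=0$, so that $H_x=H_y$. If $z\in H_y$, then $f(x,z)=0$. Otherwise $f(z,\cdot)$ has no zero on $H_y$ and is negative at $y$. It is then negative at $x$, so $f(x,z)>0$.

Suppose next that $f(x,y)>0$. Then $f(y,\cdot)<0$ on $H_x$. The set $M=\{w:f(y,w)\ge0\}$ is connected, since each of its points is joined to $H_y$ by a segment in $M$. It contains $y$ and $z$ and misses $H_x$. Hence $f(x,z)>0$.

Thus $\preceq$ is transitive, and Theorem 1.3 gives (b). ∎

We close with examples in $\mathbb R^3$. Write $x=(p,s)$ and $y=(q,t)$ with $p,q\in\mathbb R^2$, and put $\omega(p,q)=p_1q_2-p_2q_1$. Any function $f$ arises from (VLI) with
$$T\equiv(0,0,1),\qquad \eta(y,x)=(q-p,\ f(x,y)),\tag{2.8}$$
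and a constant operator is always $\eta$-pseudomonotone.

*Remark 2.1* : Triangles cannot be replaced by segments. Let
$$f(x,y)=t-s-|q|^2+|p|^2+\omega(p,q).$$
The kernel (2.8) satisfies (B). On each line $f$ has the form $u(y)-u(x)$, so the problem is solvable on segments. Now take an equilateral triangle centred at the origin in the plane $s=0$. By strict concavity of $f$ in $q$, a solution must be a vertex. But for each vertex $x$ there is another vertex $y$ with $f(x,y)=\omega(p,q)<0$.

*Remark 2.2* : Without pseudomonotonicity, skewness or regularity, no fixed number of vertices suffices. Fix $k\ge3$, and let
$$f(x,y)=t-s-|q|^2+|p|^2+\tfrac12|q-p|^2+\tfrac1{2k}\,\omega(p,q).$$
There is no solution on the unit disc in the plane $s=0$. Indeed, strict concavity in $q$ forces a solution onto the circle, where the tangential derivative is $1/(2k)\ne0$.

Suppose that a polytope with at most $k$ vertices had no solution. Since $f(x,\cdot)$ is concave, there would be a cycle of vertices $x^1,\dots,x^m,x^{m+1}=x^1$ with $m\le k$ and $f(x^i,x^{i+1})<0$. Put $d_i=|p^{i+1}-p^i|$. Since $\sum\omega(p^i,p^{i+1})=\sum\omega(p^i-p^1,p^{i+1}-p^i)$, we have
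$$\sum_i f(x^i,x^{i+1})\ge\tfrac12\sum_i d_i^2-\tfrac1{2k}\Big(\sum_i d_i\Big)^2\ge0,$$
a contradiction. This problem can be written in four ways.

(1) In the form (2.8), it violates only the skewness assumption (B)(1).

(2) Put $G(x)=(p,s-\frac12|p|^2)$, $\eta(y,x)=G(y)-G(x)$ and $\xi(x)(v,r)=r-p\cdot v+\frac1{2k}\omega(p,v)$. Then $f(x,y)=\langle\xi(x),\eta(y,x)\rangle$. Here (B) holds, and only pseudomonotonicity fails.

(3) With the kernel of (2), it is also (VVLI) for the constant operator $T\equiv\mathrm{id}$ and the continuously moving cones $C(x)=\{\xi(x)\ge0\}$. So the criterion does not extend directly to moving cones.

(4) Since $f(x,y)+f(y,x)\ge0$, the skew $C^2$ function $\min\{f(x,y),0\}^3-\min\{f(y,x),0\}^3$ has the same solutions as $f$. In the form (2.8), it violates only the regularity assumption (B)(3).

*Remark 2.3* : Some problems pass the triangle test but satisfy neither (a) nor (b) of Corollary 2.2. Put $h(p)=(|p|^2-1)^2$ and
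$$f(x,y)=t-s+h(q)-h(p)+\sigma(p,q).$$
Here $\sigma$ is $C^\infty$ and skew, vanishes unless $|p|,|q|>2$, and satisfies $\|\partial_q^2\sigma\|\le1$. Choose $\sigma$ negative along a cycle of three points of the circle $|p|=3$, which excludes (b). The identity
$$h(q)-h(p)-h'(p)(q-p)=(|q|^2-|p|^2)^2+2(|p|^2-1)|q-p|^2$$
shows that the KKM points are exactly those with $|p|\ge1$, which excludes (a).

To solve the problem on a compact convex set $K$, apply Theorem 1.1 to the continuous field which equals $g$ for $|p|\ge1$ and $(0,0,1)$ for $|p|\le1$. If the resulting point has $|p|\ge1$, it is a solution. Otherwise it minimizes $s$ on $K$ and has $h\le1$. A minimizer of $s+h(p)$ on $K$ then also has $h\le1$. It therefore has $|p|\le\sqrt2$, and is a solution. Hence analyticity in Corollary 2.2 cannot be weakened to $C^\infty$ smoothness.
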